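# The Size of Shortest Natural Deduction Proofs in Minimal Implicational Logic Is NEXP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Santos, Vieira and Haeusler (2019) stop proof search in Minimal Implicational Logic ($\mathbf M^\to$) at a bound taken from normal Natural Deduction proofs. They leave precise bounds and proof compression as future work. We determine how hard it is to find the precise size bound for a given formula when lemmas or sharing are allowed. Deciding whether a tautology of $\mathbf M^\to$ has a Natural Deduction proof, not necessarily normal, of size at most $T$ is NEXP-complete when $T$ is written in binary. The same holds for intuitionistic Frege and extended Frege proofs, for $\mathbf{LJ}$ with cut, and for $\lambda$-terms of a given simple type. Moreover, fix $\varepsilon,\eta\in(0,1)$ and consider tautologies with a normal tree-like proof of size at most $T$. It is NEXP-hard to distinguish those with a proof of size at most $2^{(\log T)^\varepsilon}$ from those whose intuitionistic Natural Deduction proofs, even dag-like ones, all have more than $T^{1-\eta}$ lines.

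## 1 Introduction

Minimal Implicational Logic ($\mathbf M^\to$) is the part of Propositional Intuitionistic Logic ($\mathbf{Int}$) written with implication alone. Its tautologies are the inhabited types of the simply typed $\lambda$-calculus, and recognizing them is PSPACE-complete (Statman, 1979).

A theorem prover has to produce proofs as well as answers, and these may be exponentially large. Santos, Vieira and Haeusler (2019) control their proof search with a worst-case bound on normal Natural Deduction proofs. They observe that the bound is very high and that the resulting proofs contain many repetitions. They ask for more precise bounds and for ways of shortening proofs by compression and sharing.

We study the strongest form of these requests. Given a tautology, what is the size of its smallest proof, and how close to it can a prover get? For normal tree-like proofs, polynomial space suffices to find the optimum. We show that the problem becomes complete for nondeterministic exponential time (NEXP) once a proof may use a lemma twice.

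- Given a tautology of $\mathbf M^\to$ and a number $T$ in binary, it is NEXP-complete to decide whether there is a Natural Deduction proof of size at most $T$. This also holds for intuitionistic Frege and extended Frege systems, for $\mathbf{LJ}$ with cut, and for $\lambda$-terms (Corollary 1).
- For fixed $\varepsilon,\eta\in(0,1)$, it is NEXP-hard to tell whether a tautology with a normal tree-like proof of size at most $T$ has a proof of size at most $2^{(\log T)^\varepsilon}$, or needs more than $T^{1-\eta}$ lines (Theorem 1).
- Unless PSPACE = NEXP, no polynomial-space prover can guarantee a fixed polynomial saving over the best normal tree-like proof, even if this is required only when a vastly shorter proof exists (Corollary 3).

The reduction goes through a game that describes an exponentially large set of clauses. If the clauses are satisfiable, one player can keep the game within few states, and each state becomes a lemma of a short proof. Otherwise her answers are inconsistent, and the game accumulates the inconsistencies until she must allow for most of its outcomes. We then show that the number of lines in any proof is nearly the number of these outcomes.

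Section 2 fixes the proof systems and Section 3 discusses related work. Section 4 gives tools for estimating the size of proofs. Section 5 presents the game, with its soundness and completeness. Section 6 translates games into $\mathbf M^\to$, Section 7 proves the main results, and Section 8 lists open problems.

## 2 Minimal Implicational Logic

Formulas of $\mathbf M^\to$ are built from atoms with $\to$, which associates to the right. We write $|\alpha|$ for the number of occurrences of atoms and connectives in $\alpha$. Every such formula has the form $\beta_1\to\cdots\to\beta_r\to A$, with $r\ge0$ and $A$ an atom, called its *head*. Formulas of $\mathbf{Int}$ may also contain $\wedge$, $\vee$ and $\bot$. Logarithms are in base 2.

**Definition 1.** A *proof* of $\alpha$ is a sequence of lines $\Gamma_v\Rightarrow\varphi_v$ ending in $\emptyset\Rightarrow\alpha$. Each line follows from earlier ones by one of the rules

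$$
\frac{}{\{\varphi\}\Rightarrow\varphi}
\qquad
\frac{\Gamma\Rightarrow\gamma}{\Gamma\setminus\{\beta\}\Rightarrow\beta\to\gamma}\;{\to}\mathrm I
\qquad
\frac{\Gamma\Rightarrow\beta\to\gamma\qquad\Delta\Rightarrow\beta}{\Gamma\cup\Delta\Rightarrow\gamma}\;{\to}\mathrm E .
$$

Its *size* is $\sum_v|\varphi_v|$. It is *tree-like* if every line is used at most once as a premise. It is *normal* if no conclusion of ${\to}\mathrm I$ is the major (left) premise of ${\to}\mathrm E$.

An *$\mathbf{Int}$-proof* may also use arbitrary formulas of $\mathbf{Int}$ and the usual Natural Deduction rules for $\wedge$, $\vee$ and $\bot$. The sets of open assumptions are computed in the same way.

Proofs are thus dag-like unless stated otherwise, and the tree-like ones are those of Prawitz (1965).

**Definition 2.** For a tautology $\alpha$ of $\mathbf M^\to$:

- $\mathrm{norm}(\alpha)$ is the least size of a normal tree-like proof of $\alpha$;
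- $\mathrm{size}(\alpha)$ is the least size of a tree-like proof of $\alpha$;
- $\mathrm{lines}(\alpha)$ is the least number of lines of an $\mathbf{Int}$-proof of $\alpha$.

Clearly $\mathrm{lines}(\alpha)\le\mathrm{size}(\alpha)\le\mathrm{norm}(\alpha)$. Our lower bounds are for $\mathrm{lines}$, which allows sharing and does not charge for the length of formulas.

## 3 Related Work

Worst-case bounds for proof search have been studied since Gentzen; see Dyckhoff (2016). Santos et al. (2019) use a bound due to Hirokawa. The calculus of Hudelmaier (1993) has proofs of linear height. Gordeev and Haeusler (2019) introduced a dag-like Natural Deduction for $\mathbf M^\to$ and claimed polynomial compression. Hrubeš (2007) had proved exponential lower bounds for intuitionistic Frege proofs. Jeřábek (2017, 2025) obtained such bounds for implicational tautologies and for dag-like Natural Deduction, contradicting that claim. These results concern the worst case, rather than the optimum for a given formula.

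The known hardness results for the optimum are mostly at the level of NP. Buss (1995) proved NP-hardness for a particular classical Frege system. Alekhnovich, Buss, Moran and Pitassi (2001) proved hardness of approximation for many classical systems. Atserias and Müller (2020) showed that it is NP-hard to distinguish polynomial from exponential Resolution length. Berkholz (2012) proved that Resolution *width* is EXPTIME-complete. There are related inapproximability results for winning strategies in explicitly given games (Ehlers, 2011) and for monotone circuits (Cavalar, de Rezende, Gray and Santhanam, 2026).

For $\mathbf M^\to$ with a binary bound, PSPACE-hardness is immediate from Statman's theorem, since a large enough bound imposes no restriction. Membership in NEXP is also immediate. We know of no earlier result that narrows this gap.

Several of our ingredients come from earlier work.

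- Lemma 1 adapts the efficient Kleene slash of Ferrari, Fiorentini and Fiorino (2005), in the form given by Jeřábek (2025).
- Lemma 2 concerns the monotone function of Andreev (1985), also studied by Alon and Boppana (1987). It adapts the approximation and bottleneck methods (Razborov, 1985; Haken, 1995; Jukna, 1999) to Horn rules.
- The game uses multilinear extensions as in Babai, Fortnow and Lund (1991), and random lines as in Beaver and Feigenbaum (1990).
- Lemma 3 is a special case of the expansion theorem for multiplicity codes of Kalev and Ta-Shma (2022), proved by their method.
- Encoding quantifiers by implications goes back to Statman (1979) and Urzyczyn (1997).

We prove the three lemmas in full. The main new ingredient is the game of Section 5. The proof of Theorem 1 uses only the following two results without proof.

**Fact 1** (Papadimitriou and Yannakakis, 1986). The following problem is NEXP-complete. The input is a circuit $D$ that maps each string in $\{0,1\}^n$ to a clause of three literals $(x,b)\in\{0,1\}^n\times\{0,1\}$. The question is whether $D$ is *satisfiable*: is there $f:\{0,1\}^n\to\{0,1\}$ such that every clause has a literal $(x,b)$ with $f(x)=b$?

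**Fact 2** (Guruswami, Umans and Vadhan, 2009). For $u\ge2\lambda$ there is a function $\mathrm{Ext}:\{0,1\}^u\times\{0,1\}^{O(\log u)}\to\{0,1\}^\lambda$, computable in time polynomial in $u$, with the following property. If the first argument is uniform on a set of at least $2^{2\lambda}$ strings, and the second (the *seed*) is uniform and independent, then the output is within statistical distance $1/4$ of uniform. In particular, at least $\frac34 2^\lambda$ outputs occur.

## 4 The Size of Proofs in $\mathbf M^\to$

### 4.1 Normal Proofs

We begin with a folklore observation, for comparison with the main result.

**Proposition 1.** The number $\mathrm{norm}(\alpha)$, and a proof attaining it, can be output in polynomial working space.

*Proof.* A normal tree-like proof contains only subformulas of $\alpha$. Give each node a label with three parts: its formula, the set of antecedents introduced by ${\to}\mathrm I$ below it, and a bit saying whether it is a major premise.

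If a label repeats on a branch, replacing the lower subtree by the upper one gives a smaller normal proof. The sets grow along a branch, so a smallest proof has height at most $2|\alpha|(|\alpha|+1)$. A depth-first recursion on the label and the remaining height computes the least size. Its depth and the lengths of its numbers are polynomial. Recomputing the best choice at each node prints an optimal proof. ∎

### 4.2 From Proofs to Horn Systems

A *Horn system* is a finite set $\Phi$ with rules $(\Gamma,\psi)$, where $\Gamma\subseteq\Phi$ and $\psi\in\Phi$. Its *size* is the larger of $|\Phi|$ and the number of rules. For $\Delta\subseteq\Phi$, the *closure* $\mathrm{Cl}(\Delta)$ is the least superset of $\Delta$ that contains $\psi$ whenever it includes $\Gamma$, for every rule $(\Gamma,\psi)$.

**Definition 3.** Let $\Pi$ be an $\mathbf{Int}$-proof of an implicational formula $\alpha$. The elements of the *Horn system of $\Pi$* are the subformulas of $\alpha$ and the formulas $\varphi_v$. Its rules are $(\Gamma_v,\varphi_v)$ for every line $v$, and $(\{\beta,\beta\to\gamma\},\gamma)$ for every subformula $\beta\to\gamma$ of $\alpha$.

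Each member of $\Gamma_v$ is the formula of an assumption line, so the rules are well defined. If $\Pi$ has $S$ lines, the system has size at most $S+|\alpha|$.

**Lemma 1.** In the Horn system of $\Pi$, let $\Delta$ be a set of subformulas of $\alpha$ and let $A\in\mathrm{Cl}(\Delta)$ be an atom. Then $\Delta$ contains a formula $\beta_1\to\cdots\to\beta_r\to A$ with all $\beta_i\in\mathrm{Cl}(\Delta)$.

*Proof.* We define *slashed* formulas by recursion, calling a formula *strong* if it is slashed and belongs to $\mathrm{Cl}(\Delta)$.

- Every atom other than $A$ is slashed, while $A$ and $\bot$ are not.
- $\beta\to\gamma$ is slashed iff $\beta$ is not strong or $\gamma$ is slashed.
- $\beta\wedge\gamma$ is slashed iff both conjuncts are slashed.
- $\beta\vee\gamma$ is slashed iff some disjunct is strong.

We show by induction on $v$ that if all members of $\Gamma_v$ are strong, then so is $\varphi_v$. The rule $(\Gamma_v,\varphi_v)$ puts $\varphi_v$ in the closure, so we need only check that it is slashed.

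For assumptions, ${\to}\mathrm E$, the $\wedge$-rules and $\vee$-introduction, this follows directly from the definition and the induction hypothesis. For ${\to}\mathrm I$ with conclusion $\beta\to\gamma$, suppose $\beta$ is strong. Then all assumptions of the premise are strong, so $\gamma$ is slashed. For $\vee$-elimination, one disjunct of the major premise is strong, and we apply the induction hypothesis to the corresponding minor premise. The case of $\bot$-elimination cannot occur, since $\bot$ is not slashed.

The strong elements are therefore closed under the rules coming from lines. By the clause for $\to$, they are also closed under the other rules.

Suppose the conclusion of the lemma fails. Then every member of $\Delta$ has either a head different from $A$ or an antecedent $\beta_i$ outside the closure. In both cases it is slashed, and hence strong. So every member of $\mathrm{Cl}(\Delta)$ is strong. This is impossible, because $A$ is not slashed. ∎

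### 4.3 A Lower Bound for Horn Systems

Fix an integer $a\ge4$. From now on $d$ is a power of two, sufficiently large in terms of $a$, and implied constants may depend on $a$. Put

$$Q=d^a,\qquad \lambda=d\log Q,\qquad w=4d\lambda .$$

For large $d$ we have $w\le d^3/2\le Q/4$.

Let $K$ be the field with $Q$ elements. We identify $\{0,1\}^\lambda$ with the $Q^d$ polynomials over $K$ of degree less than $d$. A *cell* is an element of $K^2$. A *graph* is the set of cells $\{(x,P(x)):x\in K\}$ of one such polynomial $P$. A given cell lies in $Q^{d-1}$ graphs, and a given set of $d$ cells lies in at most one.

Take a Horn system together with a subset $\Phi_0\subseteq\Phi$, an element $\omega\in\Phi$, and an element $\zeta_e\in\Phi$ for each cell $e$. For a set $X$ of cells, write

$$\mathrm{cl}(X)=\mathrm{Cl}(\Phi_0\cup\{\zeta_e:e\in X\}).$$

We say that $X$ is *accepted* if $\omega\in\mathrm{cl}(X)$.

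**Lemma 2.** Suppose that every accepted set contains a graph, and that at least half of the graphs are accepted. Then the size $h$ of the system is at least $\frac14(Q/w)^d$.

*Proof.* We may assume $h\le Q^d$. Call a set of cells *small* if it has fewer than $d$ elements. There are at most $Q^{2d}$ small sets.

*Certificates.* Form a random set $Y$ by omitting each cell independently with probability $1/(2d)$. It contains a graph with probability at most $Q^d\exp(-Q/(2d))\le\frac12$. Start with the family $\mathcal Y$ of all sets containing no graph.

For $\varphi\in\Phi$ and a small set $I$, a *counterexample* to $(\varphi,I)$ is a set $Y\in\mathcal Y$ with $I\subseteq Y$ and $\varphi\notin\mathrm{cl}(Y)$. As long as some pair has a nonempty family of counterexamples of probability at most $2^{-4\lambda}$, delete that family from $\mathcal Y$. Each pair is treated at most once. The deleted probability is thus at most $Q^dQ^{2d}Q^{-4d}<\frac12$, and the final $\mathcal Y$ is nonempty.

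Call a small set $I$ a *certificate* for $\varphi$ if $(\varphi,I)$ has no counterexample in the final $\mathcal Y$.

*Blocking sets.* We claim that if a small set $I$ is not a certificate for $\varphi$, then some set $B(\varphi,I)$ of at most $w$ cells is disjoint from $I$ and meets every certificate for $\varphi$.

Take a maximal family $I_1,\dots,I_r$ of certificates for $\varphi$ such that the sets $I_j\setminus I$ are pairwise disjoint. These sets are nonempty, since $I$ is not a certificate. Every counterexample to $(\varphi,I)$ omits a cell of each $I_j\setminus I$. These are independent events, each of probability at most $\frac12$. The counterexamples have probability greater than $2^{-4\lambda}$, so $r<4\lambda$. By maximality, $\bigcup_j(I_j\setminus I)$ is the required set.

*Counting graphs.* Say that a graph *fails* at a rule $(\Gamma,\psi)$ if it contains a certificate for every member of $\Gamma$ but none for $\psi$. We show that at most $w^d$ graphs fail at a given rule.

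If a small set $I$ is not a certificate for $\psi$, then a counterexample to $(\psi,I)$ is also a counterexample to $(\varphi,I)$ for some $\varphi\in\Gamma$. Fix such a $\varphi_I$ for each such $I$. A failing graph that contains a small set $I$ also contains a certificate for $\varphi_I$, and hence a further cell in $B(\varphi_I,I)$. Starting with $I=\emptyset$ and repeating $d$ times, we find that every failing graph contains one of at most $w^d$ fixed sets of $d$ cells. Each of these lies in at most one graph.

If a graph $X$ fails at no rule, it contains a certificate for every member of $\mathrm{cl}(X)$. This follows by induction on the closure, as $\emptyset$ is a certificate for each member of $\Phi_0$ and $\{e\}$ is one for $\zeta_e$.

No member of $\mathcal Y$ is accepted, so $\emptyset$ is not a certificate for $\omega$. Every accepted graph therefore fails at some rule or meets $B(\omega,\emptyset)$. Hence

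$$\tfrac12Q^d\le hw^d+wQ^{d-1}\le hw^d+\tfrac14Q^d .\qquad ∎$$

## 5 The Game $\mathcal G_D$

**Definition 4.** A *game* is a finite sequence of layers, each owned by Prover or by Refuter. States are bit strings, and the initial state is empty. At each layer the owner chooses a bit, and a circuit attached to the layer computes the next state from the current state and that bit. The last state has $\lambda$ bits and is called the *outcome*.

A strategy is *positional* if it depends only on the layer and the state. When counting states, we distinguish those at different layers. A game is *evasive* if Prover cannot force the outcome into any set of fewer than $\frac12 2^\lambda$ strings.

Fix a circuit $D$ as in Fact 1, with $1\le n\le|D|\le d$. We build a game that is evasive when $D$ is unsatisfiable, and in which Prover needs few states when $D$ is satisfiable.

### 5.1 The Rules

Put

$$m=4\lambda,\qquad s=8\lambda,\qquad M=n(s+1),\qquad \xi=\frac1{4(n+2)} .$$

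Let $q$ be the least prime with $\xi q\ge2(s+1)M$, and let $F$ be the field with $q$ elements. Then $q=d^{O(1)}$, and for large $d$,

$$q>2M>s,\qquad \frac n{q-1}\le\xi,\qquad q\,2^m\le2^s. \tag{1}$$

Let $\mathcal R$ be the set of polynomials in $F[t]$ of degree at most $s$. A *curve* is a tuple $\mathbf c=(c_1,\dots,c_n)\in\mathcal R^n$. For $y\in F$ and $H\in F[t]$, define

$$J_yH=H(y+t)\bmod t^{s+1}\in\mathcal R .$$

We apply $J_y$ to tuples coordinatewise. It is a homomorphism of $F$-algebras from $F[t]$ to $F[t]/(t^{s+1})$.

The basic position is a pair $(\mathbf c,g)$ with $g\in\mathcal R$. It can be read as the claim $f(\mathbf c)\equiv g\pmod{t^{s+1}}$, where $f$ is the multilinear extension of a satisfying assignment. The rules never check this claim.

Prover first chooses $g\in\mathcal R$, giving the position $(\mathbf 0,g)$. The players then play $m$ rounds. A round from $(\mathbf c,g)$ has three phases.

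1. **Question.** Refuter names a clause of $D$, and Prover chooses one of its literals $(x,b)$. The position becomes $(\mathbf c,g,x,b)$.

2. **Line.** Refuter chooses $v\in F^n$. Prover chooses $p\in F[t]$ of degree at most $n$ with $p(0)=b$. Refuter chooses $z\in F\setminus\{0\}$. The position becomes $(\mathbf c,g,r,g')$, where $r=x+zv$ and $g'=p(z)$.

3. **Condensation.** For $j=0,1,\dots,n$ in turn, Prover chooses $H\in F[t]$ of degree less than $2M$, subject to the condition below. Refuter then chooses $y\in F$, and the position becomes $(J_y\mathbf c^+,J_yH)$.
   - For $j=0$, put $\mathbf c^+=\mathbf c+t^{s+1}(r-\mathbf c(1))$. The condition is that $H\bmod t^{s+1}=g$ and $H(1)=g'$.
   - For $j\ge1$, let $(\mathbf c,g)$ be the current position. Obtain $\mathbf c^+$ from $\mathbf c$ by replacing $c_j$ with $t^M$. Write $H=H_0+t^MH_1$, with $H_0,H_1$ of degree less than $M$. The condition is that $(H_0+c_jH_1)\bmod t^{s+1}=g$.

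After the last round Refuter chooses a seed. The outcome is the value of $\mathrm{Ext}$ on that seed and the binary code of $g$, which has $(s+1)\lceil\log q\rceil$ bits.

Whenever a new position is specified, all other data are erased. Prover always has a legal move: she can take $p=b$ in the line phase, $H=g+t^{s+1}(g'-g(1))$ for $j=0$, and $H=g$ for $j\ge1$.

To obtain a game in the sense of Definition 4, encode each move by a string of fixed length, using $\lceil\log q\rceil$ bits per field element. Its bits are played one at a time and appended to the state. When the string is complete, the circuit performs the move, reading an illegal string as a default legal move. The resulting game $\mathcal G_D$, with all its circuits, can be constructed in time $d^{O(1)}$.

### 5.2 Soundness

We first show that a condensation step can be made to lose almost no information.

**Lemma 3.** Let $\mathcal H$ be a nonempty set of at most $2^m$ polynomials over $F$ of degree less than $2M$. For some $y\in F$,

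$$|\{J_yH:H\in\mathcal H\}|\ge(1-\xi)|\mathcal H| .$$

*Proof.* The polynomial $J_yH$ determines the vector of derivatives

$$V(H,y)=\bigl(H(y),H^{(1)}(y),\dots,H^{(s)}(y)\bigr).$$

By (1), there are at most $2^s$ such vectors. Multilinear polynomials in $Y_0,\dots,Y_s$ form a space of dimension $2^{s+1}$. So some nonzero multilinear $E_0$ vanishes on all these vectors.

While $E_i$ is not constant, let $Y_{j_i}$ be its variable of highest index, and write

$$E_i=E_{i+1}Y_{j_i}+A_i .$$

Here $E_{i+1}\ne0$, and both $E_{i+1}$ and $A_i$ involve only variables of lower index. The sequence ends in a nonzero constant.

For multilinear $E$, write $E[H]=E(H,H^{(1)},\dots,H^{(s)})\in F[t]$. Its degree is less than $2(s+1)M\le\xi q$. For $H\in\mathcal H$, the polynomial $E_0[H]$ vanishes on all of $F$, so it is zero. Let $i$ be least with $E_{i+1}[H]\ne0$. Call $(H,y)$ *regular* if $E_{i+1}[H](y)\ne0$. There are at least $(1-\xi)q|\mathcal H|$ regular pairs.

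We claim that a regular pair is determined by $(y,J_yH)$. First, $i$ is the least index for which $E_{i+1}$ does not vanish at $V(H,y)$, so $i$ is determined. Next,

$$E_{i+1}[H]\,H^{(j_i)}+A_i[H]=0 .$$

Differentiating $u\ge1$ times expresses $E_{i+1}[H]\,H^{(j_i+u)}$ as a polynomial in $H,\dots,H^{(j_i+u-1)}$ that depends only on $i$ and $u$. The factor $E_{i+1}[H](y)$ is known and nonzero. By induction, all derivatives of $H$ at $y$ are determined. Since $q$ is prime and $\deg H<q$, Taylor's formula determines $H$.

Thus there are at least $(1-\xi)q|\mathcal H|$ distinct pairs $(y,J_yH)$. Averaging over $y$ finishes the proof. ∎

**Proposition 2.** If $D$ is unsatisfiable, then $\mathcal G_D$ is evasive.

*Proof.* Suppose Prover can force the outcome into a set $U$. Call a position, at a given stage, *winning* if she can force this from there. We prove the following for $i=0,\dots,m$:

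> There are a curve $\mathbf c$ and a set $S\subseteq\mathcal R$, with $(3/2)^i\le|S|\le2^i$, such that $(\mathbf c,g)$ is winning after round $i$ for every $g\in S$.

For $i=0$, use Prover's first move. Suppose the statement holds for some $i<m$, and consider the next round.

*The question phase gives two answers.* Fix $g\in S$. Call a literal $(x,b)$ *good* if $(\mathbf c,g,x,b)$ is winning. Every clause has a good literal. If no $x$ had both of its literals good, some assignment would make all good literals true, and it would satisfy $D$. So there is an $x$, depending on $g$, for which both $(x,0)$ and $(x,1)$ are good.

*The line phase moves them to a common point.* For every $v$, Prover has winning replies $p_0$ and $p_1$ from these two literals. The replies differ at $0$, so they agree on at most $n$ values of $z$.

Say that $g$ *splits at* $r$ if $(\mathbf c,g,r,g')$ is winning for at least two values of $g'$. Whenever $p_0(z)\ne p_1(z)$, the value $g$ splits at $x+zv$. For uniform $v\in F^n$ and $z\ne0$, the point $x+zv$ is uniform in $F^n$. By (1), $g$ splits at a fraction at least $1-\xi$ of all points.

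This holds for every $g\in S$. So there is one point $r$ at which at least $(1-\xi)|S|$ members of $S$ split. Keep two values of $g'$ for each of them. We obtain between $2(1-\xi)|S|$ and $2|S|$ winning positions, all with the same $\mathbf c$ and $r$.

*The condensation phase keeps most of them apart.* At each step, choose one winning move $H$ for every position in the current family. The positions share $\mathbf c$, and at step $0$ they also share $r$, so they share $\mathbf c^+$. The condition on $H$ recovers $g$ from $H$ and $\mathbf c$, and at step $0$ it also recovers $g'$. Different positions therefore receive different polynomials.

There are at most $2^{i+1}\le2^m$ of these polynomials. Take $y$ from Lemma 3. The positions $(J_y\mathbf c^+,J_yH)$ are all winning and again share their curve. Their number has not increased, and it is at least $1-\xi$ times the previous number.

At the end of the round, the number of positions is at most $2|S|$ and at least

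$$2(1-\xi)^{n+2}|S|\ge2\bigl(1-(n+2)\xi\bigr)|S|=\tfrac32|S| .$$

This completes the induction.

After round $m$ we have $|S|\ge(3/2)^{4\lambda}\ge2^{2\lambda}$. For every $g\in S$ and every seed, the outcome lies in $U$. Fact 2 gives $|U|\ge\frac34 2^\lambda$. ∎

### 5.3 Completeness

**Proposition 3.** If $D$ is satisfiable, Prover has a positional strategy in $\mathcal G_D$ under which only $d^{O(n)}$ states are reachable.

*Proof.* Let $f\in F[X_1,\dots,X_n]$ be the multilinear polynomial extending a satisfying assignment. Prover starts with $g=f(\mathbf 0)$. She always chooses the first true literal of the clause, then $p=f(x+tv)$, and $H=f(\mathbf c^+)$ at every condensation step. This strategy is positional.

We check that these moves are legal and maintain

$$g=f(\mathbf c)\bmod t^{s+1}. \tag{2}$$

In the line phase, $p$ has degree at most $n$ and $p(0)=f(x)=b$. The result is $g'=f(r)$.

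At step $0$, we have $\mathbf c^+\equiv\mathbf c\pmod{t^{s+1}}$ and $\mathbf c^+(1)=r$. So $H$ meets the condition, and its degree is at most $n(s+1)=M$.

At step $j\ge1$, write $f=f_0+X_jf_1$, where $f_0$ and $f_1$ do not contain $X_j$. Then $H=f_0(\mathbf c)+t^Mf_1(\mathbf c)$. Both $f_0(\mathbf c)$ and $f_1(\mathbf c)$ have degree at most $(n-1)s<M$, so they are $H_0$ and $H_1$. Hence $H_0+c_jH_1=f(\mathbf c)$, and the condition follows from (2).

Since $J_y$ is a homomorphism, $J_yH=f(J_y\mathbf c^+)\bmod t^{s+1}$. This is (2) for the new position.

It remains to count states. Let $y_0,\dots,y_n$ be Refuter's choices in a condensation phase. Step $j\ge1$ overwrites coordinate $j$ of the curve with $J_{y_j}(t^M)$. The later steps only apply $J_{y_{j+1}},\dots,J_{y_n}$ to that coordinate. So the curve at the end of a round depends only on $y_1,\dots,y_n$. By (2), at most $q^n$ positions are reachable at the end of each round.

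Within a round, the state at each layer is determined by the starting position and by Refuter's bits in that round. There are $O(n\log q)$ such bits. The final seed has $O(\log d)$ bits. Each of the $d^{O(1)}$ layers therefore has $d^{O(n)}$ reachable states. ∎

## 6 A Translation from Games into $\mathbf M^\to$

We first write a game as a straight-line program over Boolean variables. All circuits are built from NAND gates, with a separate gate for each output.

Each layer gives a *block* of instructions. The block starts with $\exists z_i$ if Prover owns the layer, and with $\forall z_i$ if Refuter does. It continues with the gates that compute the next state.

The *table* of a polynomial is the string of $Q^2$ bits that indicates the cells of its graph. A last block does the following.

1. It computes the table of the outcome.
2. It chooses $\lambda$ new bits with $\exists$-instructions.
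3. It computes, from these new bits alone, the table of the polynomial they encode.
4. It tests, for each cell, that the bit of the second table is at most the bit of the first.

Number the instructions $1,\dots,L$, and let $z_i$ be the variable assigned by instruction $i$, if there is one. We use atoms $G_0,\dots,G_L$ and $Z_i^0,Z_i^1$. The *hypotheses* of the game are $G_L$ and the formulas below, where $b$ and $b'$ range over $\{0,1\}$.

| Instruction $i$ | Hypotheses |
|---|---|
| $\exists z_i$ | $(Z_i^b\to G_i)\to G_{i-1}$ |
| $\forall z_i$ | $(Z_i^0\to G_i)\to(Z_i^1\to G_i)\to G_{i-1}$ |
| $z_i:=z_j\ \mathrm{NAND}\ z_{j'}$ | $Z_j^b\to Z_{j'}^{b'}\to(Z_i^{1-bb'}\to G_i)\to G_{i-1}$ |
| test $z_j\le z_{j'}$ | $Z_j^0\to G_i\to G_{i-1}$ and $Z_{j'}^1\to G_i\to G_{i-1}$ |

**Example.** Take the program $\forall z_1$; $\exists z_2$; test $z_1\le z_2$. To derive $G_0$, we need $G_1$ under the assumption $Z_1^0$ and again under $Z_1^1$. The strategy $z_2=z_1$ gives two different derivations of $G_1$. The strategy $z_2=1$ gives a single derivation that can be used twice. The amount of sharing thus depends on the strategy.

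**Definition 5.** Let $\mathcal G^*$ be the game in which Refuter simply writes the $\lambda$ bits of the outcome. Translate $\mathcal G_D$ and $\mathcal G^*$ with disjoint sets of atoms, and call their initial atoms $G_0$ and $G_0^*$. Let $\Theta=\{\theta_1,\dots,\theta_r\}$ consist of the hypotheses of both games, together with $G_0\to G$ and $G_0^*\to G$ for a new atom $G$. Put

$$\alpha_D=\theta_1\to\cdots\to\theta_r\to G .$$

The formula $\alpha_D$ can be constructed in time $d^{O(1)}$. The game $\mathcal G^*$ is evasive. Its role is to provide a normal proof whose size nearly matches our lower bound.

### 6.1 An Upper Bound

**Proposition 4.** The formula $\alpha=\alpha_D$ is a tautology, and $\mathrm{norm}(\alpha)=O(2^\lambda|\alpha|^2)$.

Suppose also that Prover has a positional strategy in $\mathcal G_D$ with $W$ reachable states. Then $\alpha$ has a normal dag-like proof, and also a tree-like proof, of size $O(W|\alpha|^3)$.

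*Proof.* Fix either game and a positional strategy for it with $W$ reachable states. In the last block, let Prover copy the outcome, so that all tests succeed.

A *configuration* $(i,\Xi)$ describes a run after $i<L$ instructions. The set $\Xi$ consists of the atoms $Z_j^b$ that record the state entering the block of instruction $i+1$ and the variables already assigned in that block. The final configuration is $(L,\emptyset)$.

A configuration contains everything that the next instruction reads. It has two successors at a $\forall$-instruction and one at any other instruction. Each reachable state gives at most two configurations per instruction of its block. So there are $O(W|\alpha|)$ reachable configurations.

*A normal dag-like proof.* By downward induction on $i$, we derive $G_i$ from assumptions in $\Theta\cup\Xi$, once for every reachable $(i,\Xi)$. For $i=L$ this is a hypothesis.

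For $i<L$, take the derivations for the successors. The only assumption outside $\Theta\cup\Xi$ that each may use is the newly assigned atom $Z_{i+1}^b$, if there is one. Discharge it by ${\to}\mathrm I$. Then use ${\to}\mathrm E$ with the appropriate hypothesis of instruction $i+1$, taking its other premises from $\Xi$. This adds $O(1)$ lines of constant size and keeps the derivation normal.

Finally derive $G$ and discharge $\Theta$, at cost $O(|\alpha|^2)$. The total size is $O(W|\alpha|+|\alpha|^2)$.

*A normal tree-like proof.* Apply this construction to $\mathcal G^*$ and unfold the result into a tree. There are $2^\lambda$ runs, each contributing $O(|\alpha|)$ lines of constant size. This gives the bound on $\mathrm{norm}(\alpha)$.

*A tree-like proof with lemmas.* For a configuration $\kappa=(i,\{A_1,\dots,A_u\})$, put

$$\chi_\kappa=A_1\to\cdots\to A_u\to G_i .$$

For $i<L$, the step above gives a tree-like derivation of $\chi_\kappa$ from $\Theta$ and the formulas $\chi_{\kappa'}$ of the successors of $\kappa$. It has $O(|\alpha|)$ lines, each of size $O(|\alpha|)$.

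Start with the derivation of $G$ from $\Theta$ and the formula of the initial configuration. Process the non-final configurations in order of increasing $i$. For each $\kappa$, pass from $G$ to $\chi_\kappa\to G$ by ${\to}\mathrm I$. Then recover $G$ by ${\to}\mathrm E$, using the derivation of $\chi_\kappa$. This replaces the assumption $\chi_\kappa$ by members of $\Theta$ and the formulas of its successors.

At the end only assumptions in $\Theta$ remain, and we discharge them. Each derivation has been used once, so the size is $O(W|\alpha|^3)$. ∎

### 6.2 A Lower Bound

**Proposition 5.** If $\mathcal G_D$ is evasive, then $\mathrm{lines}(\alpha_D)+|\alpha_D|\ge\frac14(Q/w)^d$.

*Proof.* Consider the Horn system of an $\mathbf{Int}$-proof of $\alpha_D$. Its last line gives $\alpha_D\in\mathrm{Cl}(\emptyset)$, so $G\in\mathrm{Cl}(\Theta)$. By Lemma 1, the initial atom of one of the two games lies in $\mathrm{Cl}(\Theta)$. Both games are evasive. We work with that game and write its atoms without stars.

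For a set $\Xi$ of $Z$-atoms, write $\Xi\triangleright i$ if $G_i\in\mathrm{Cl}(\Theta\cup\Xi)$. This relation is monotone in $\Xi$, and $\emptyset\triangleright0$.

No hypothesis has a $Z$-atom as its head. By Lemma 1, the $Z$-atoms in $\mathrm{Cl}(\Theta\cup\Xi)$ are exactly those in $\Xi$. Also, if $Z_i^b\to G_i$ lies in this closure, then $\Xi\cup\{Z_i^b\}\triangleright i$.

Now suppose $\Xi\triangleright i-1$. Applying Lemma 1 to $G_{i-1}$ gives the following, according to instruction $i$.

- For $\exists z_i$: we have $\Xi\cup\{Z_i^b\}\triangleright i$ for some $b$.
- For $\forall z_i$: we have $\Xi\cup\{Z_i^b\}\triangleright i$ for both values of $b$.
- For a gate: there are $Z_j^b,Z_{j'}^{b'}\in\Xi$ with $\Xi\cup\{Z_i^{1-bb'}\}\triangleright i$.
- For a test: we have $\Xi\triangleright i$, and $\Xi$ contains $Z_j^0$ or $Z_{j'}^1$.

Let $i_0$ be the last instruction in the computation of the first table. For a cell $e$, let $\zeta_e$ be the atom saying that its bit in that table is $1$. Let $\Xi_0$ consist of all atoms $Z_i^b$ with $i\le i_0$, except the atoms $\zeta_e$. We verify the assumptions of Lemma 2 for $\Phi_0=\Theta\cup\Xi_0$ and $\omega=G_{i_0}$.

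*At least half of the graphs are accepted.* Starting from $\emptyset\triangleright0$, the four statements give Prover a strategy that maintains $\Xi\triangleright i$. Here $\Xi$ contains one atom for each variable assigned so far, and records the actual run. If the outcome is $P$, then at instruction $i_0$,

$$\Xi\subseteq\Xi_0\cup\{\zeta_e:e\text{ lies in the graph of }P\}.$$

By monotonicity, the graph of $P$ is accepted. So Prover can force an outcome whose graph is accepted. As the game is evasive, at least half of the outcomes have this property.

*Every accepted set contains a graph.* Suppose $\Xi_0\cup\{\zeta_e:e\in X\}\triangleright i_0$. Apply the four statements to the remaining instructions. Exactly one atom is added for each new variable. The gates of the second table read only new variables, so they correctly compute the table of some polynomial $P$.

If $e$ lies in the graph of $P$, the atom saying that its bit in the second table is $0$ is absent. The test for $e$ then requires $\zeta_e$, so $e\in X$. Thus $X$ contains the graph of $P$.

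The result follows from Lemma 2 and the bound on the size of the Horn system of a proof. ∎

## 7 The Complexity of Shortest Proofs

**Theorem 1.** Let $\varepsilon,\eta\in(0,1)$ and $\mathcal L\in\mathrm{NEXP}$. There is a polynomial-time map sending each string $x$ to a tautology $\alpha$ of $\mathbf M^\to$ and an integer $k$, with the following properties.

1. $\mathrm{norm}(\alpha)\le2^k$.
2. If $x\in\mathcal L$, then $\mathrm{size}(\alpha)\le2^{k^\varepsilon}$, and $\alpha$ also has a normal dag-like proof of size at most $2^{k^\varepsilon}$.
3. If $x\notin\mathcal L$, then $\mathrm{lines}(\alpha)>2^{(1-\eta)k}$.

Moreover, $k\le|\alpha|\le k^C$ for a constant $C$ depending only on $\eta$, and $k$ can be required to exceed any fixed constant.

*Proof.* Reduce $x$ to a circuit $D$ by Fact 1. Put $a=\lceil3/\eta\rceil\ge4$. Let $d$ be the least power of two that is at least $|D|^{\lceil2/\varepsilon\rceil}$ and at least a sufficiently large constant. Output $\alpha=\alpha_D$ and $k=\lambda+d$.

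This takes polynomial time. We have $d\le k\le Q^2\le|\alpha|\le d^C$, where $C$ depends only on $a$.

By Proposition 4, $\mathrm{norm}(\alpha)\le2^\lambda d^{O(1)}\le2^k$.

If $D$ is satisfiable, Propositions 3 and 4 give both kinds of proof with size $2^{O(n\log d)}$. Since $n\le d^{\varepsilon/2}$, this is at most $2^{k^\varepsilon}$.

If $D$ is unsatisfiable, Propositions 2 and 5 apply. Using $w\le d^3/2$, we obtain

$$\mathrm{lines}(\alpha)\ge\tfrac14\,2^d\,d^{(a-3)d}-|\alpha|\ge2^{(1-\eta)\lambda+d-2}-d^C>2^{(1-\eta)k}.\qquad ∎$$

Taking $T=2^k$ gives the gap stated in the introduction. The exponent $1-\eta$ cannot be replaced by $1$, since $\mathrm{lines}(\alpha)\le\mathrm{norm}(\alpha)$.

Below, a *Frege system* is the usual Hilbert calculus with axiom schemata and modus ponens. *Extended Frege* also allows new atoms as abbreviations. In these systems and in $\mathbf{LJ}$, size is the number of symbols.

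**Corollary 1.** Given a tautology $\alpha$ of $\mathbf M^\to$ and a number $T$ in binary, each of the following questions is NEXP-complete.

1. Does $\alpha$ have a Natural Deduction proof of size at most $T$? The system may be tree-like or dag-like, for $\mathbf M^\to$ or for $\mathbf{Int}$, with no normality requirement.
2. Does $\alpha$ have a proof of size at most $T$ in the intuitionistic Frege system? The same holds for extended Frege and for $\mathbf{LJ}$ with cut.
3. Is there a closed $\lambda$-term of type $\alpha$ with at most $T$ nodes?

*Proof.* For membership, guess the proof or term and check it in time polynomial in $T$ and the input length. For a term, use unification.

For hardness, apply Theorem 1 with $\varepsilon=\eta=\frac12$, and take $T=2^{\lfloor k/4\rfloor}$. Tree-like Natural Deduction translates into all these systems with polynomial overhead; for Frege systems see Jeřábek (2025, Appendix A). Positive instances thus have proofs or terms of size $2^{O(\sqrt k)}\le T$.

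Conversely, a proof or term of size $S$ gives an $\mathbf{Int}$-proof with $O(S)$ lines. Each axiom instance, sequent rule or term constructor is simulated by a constant number of lines. A cut, for example, becomes ${\to}\mathrm I$ followed by ${\to}\mathrm E$. Abbreviations are replaced by their definitions, which turns each extension axiom into an identity with a proof of constantly many lines. Negative instances therefore need size $\Omega(2^{k/2})>T$. ∎

**Corollary 2.** There is $\delta>0$ such that, for every $\varepsilon\in(0,\delta)$, it is NEXP-hard to distinguish tautologies of $\mathbf M^\to$ with $\mathrm{size}(\alpha)\le2^{|\alpha|^\varepsilon}$ from those with $\mathrm{lines}(\alpha)>2^{|\alpha|^\delta}$. Unconditionally, no set in NP or coNP separates these two classes.

*Proof.* Take $\eta=\frac12$ and $\delta=1/(2C)$ in Theorem 1. Then $k^\varepsilon\le|\alpha|^\varepsilon$ and $k/2\ge\sqrt k\ge|\alpha|^\delta$.

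A separating set in NP or coNP would put NEXP inside that class. Since EXP is closed under complement, either case gives NP = NEXP. This contradicts the nondeterministic time hierarchy theorem (Seiferas, Fischer and Meyer, 1978). ∎

**Corollary 3.** Fix $\eta\in(0,1)$ and $c\ge1$. Suppose a deterministic algorithm outputs, for every tautology $\alpha$ of $\mathbf M^\to$, an $\mathbf{Int}$-proof with at most

$$\max\bigl\{\mathrm{norm}(\alpha)^{1-\eta},\ 2^{(\log\mathrm{size}(\alpha))^c}\bigr\}$$

lines. If it runs in exponential time, then EXP = NEXP. If it uses polynomial working space, then PSPACE = NEXP.

*Proof.* Apply Theorem 1 with this $\eta$, with $\varepsilon=1/(2c)$, and with $k$ large. On positive instances, both terms in the maximum are at most $2^{(1-\eta)k}$. On negative instances, every proof has more lines than that. We may assume that $\eta$ is rational, by decreasing it. Running the algorithm and counting its output lines then decides $\mathcal L$. ∎

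## 8 Conclusion

A prover for $\mathbf M^\to$ can find a smallest normal tree-like proof in polynomial space. With lemmas or sharing, deciding a binary bound on proof size is NEXP-complete. It is NEXP-hard even to distinguish tautologies whose normal proofs can be shortened enormously from those for which almost nothing can be gained. These are worst-case results, and they leave room for compression methods that work well on particular families.

We end with three questions.

- **The gap in terms of formula length.** We have not optimized $\delta$ in Corollary 2. Can it be taken arbitrarily close to $1$?
- **Substitution.** Our lower bound does not cover systems with a substitution rule, in which a lemma may be reused at different instances. What is the complexity of their smallest proofs?
- **Classical logic.** The analogue of Corollary 1 for classical Frege systems would imply superpolynomial lower bounds for them, since polynomially bounded proofs would place the problem in NP. Does it follow from the assumption that some tautologies need exponential proofs?
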